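# Minimax Rates for Blocky Signals under Heavy Tails and the Limits of the LAD Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LAD fused lasso is meant for blocky signals whose errors may have no moments. We ask when any estimator can reach the squared error $J\log n$ associated with it. We consider signals with arbitrary levels and at most $J\ge3$ blocks, each of size at least $b$, where $Jb\le n^{1-\eta}$. The errors are i.i.d. with median zero and a density of order $(1+|x|)^{-1-\alpha}$ whose logarithm is Lipschitz. For every $\alpha>0$ we determine the minimax squared error, in probability, up to constants, except for a factor $\log J$ at no more than one value of $b$. If $b\ge3/\alpha$ or $J$ is bounded, it is
$$J\log n+J^{2/\alpha}+J\min(b,\log n)\,(n/J)^{2/\{(1+\alpha)b-1\}}.$$
For fixed $J$, blocks of three observations thus allow consistent estimation for every $\alpha$. For fixed $J$ and $b$, the best exponent of $n$ among order-preserving estimators is $2/(\alpha b)$. This class includes fused lasso estimators with convex loss and nonrandom tuning. The LAD fused lasso itself is not uniformly consistent for any fixed $b$, even with oracle tuning.

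## 1 Introduction

Copy number profiles and many other ordered measurements consist of flat stretches and contain gross errors. A short stretch at an unusual level may be a real feature or a run of outliers. How well the two can be told apart limits the accuracy of every robust method.

We study the model
$$y_i=\mu_i^0+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with $\mu^0$ piecewise constant. Combining the least absolute deviations (LAD) loss with the penalty of Tibshirani et al. (2005) gives the LAD fused lasso signal approximator (LAD-FLSA),
$$\hat\mu(\lambda_1,\lambda_2)\in\arg\min_\mu\Big\{\sum_{i=1}^n|y_i-\mu_i|+\lambda_1\sum_{i=1}^n|\mu_i|+\lambda_2\sum_{i=2}^n|\mu_i-\mu_{i-1}|\Big\}. \tag{2}$$
Gao (2021) analyzed (2) assuming only that the i.i.d. errors have median zero and a positive continuous density near zero, so that Cauchy errors are allowed. Corollary 1 of that paper states a bound of order $J\log n$ for $\|\hat\mu-\mu^0\|_2^2$, where $J$ bounds the number of true blocks. It places no condition on block sizes or levels, but it is restricted to an event on which the fit also has fewer than $J$ blocks.

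Later work on the quantile fused lasso also allows arbitrary tails, with losses that discount large errors. Madrid Padilla and Chatterjee (2022) use a Huber-type loss. The assumption-free elementwise bound of Zhang and Chatterjee (2023) controls each error after it is passed through the distribution function of the noise. Fearnhead and Rigaill (2019), Li and Yu (2021) and Jula Vanegas et al. (2022) study robust recovery of the change points.

For squared error, the closest results are the following. Gao, Han and Zhang (2020) give the Gaussian minimax rate $J\log(en/J)$ for $J\ge3$, and show that it fails for stretched-exponential tails. Comminges et al. (2021) obtain the rate $s(n/s)^{2/\alpha}$ for $s$-sparse vectors when tail probabilities decay with index $\alpha>2$. Both lower bounds allow blocks of size one, where a signal can pass for a single outlier. To our knowledge, the minimax rate under polynomial tails has not been determined for longer blocks, which are the signals the fusion penalty is designed for.

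We address three questions. (1) For which signals can any estimator attain $J\log n$ under heavy tails? (2) What is the best rate otherwise? (3) Can the LAD-FLSA, or a variant with another convex loss, attain it? Under the conditions of Section 2, our answers are as follows.

- We give matching lower and upper bounds in terms of $n$, $J$, the smallest block size $b$ and the tail index $\alpha$. A factor $\log J$ remains in one critical case.
- The rate $J\log n$ is attainable if and only if $\log n=O(b)$ and $J^{2/\alpha}=O(J\log n)$. For Cauchy errors the second condition reads $J=O(\log n)$.
- For fixed $J$ and $b$, the best exponent among order-preserving estimators is $2/(\alpha b)$. It is strictly worse than the minimax exponent for every $b\ge2$.
- For $b\le\beta\log_2n$ with $\beta<1$, there is a signal with one nonzero block on which the LAD-FLSA has squared error at least $n^{1-\beta-o(1)}$, simultaneously for all nondegenerate tunings.

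Section 2 lists notation and conditions. Section 3 gives the minimax rate. Section 4 treats order-preserving estimators and the LAD-FLSA, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

A *block* of a vector is a maximal interval of indices on which it is constant. Let $\Theta(J,b)$ be the set of vectors in $\mathbb R^n$ with at most $J$ blocks, each of size at least $b$. Both $J$ and $b$ may depend on $n$. We consider the following conditions.

- **(A1)** The $\varepsilon_i$ are i.i.d. with median $0$ and a density $f$ that is continuous and positive near $0$.
- **(A2)** $f(x)\le C_f(1+|x|)^{-1-\alpha}$ for all $x$, where $\alpha>0$.
- **(A3)** $f(x)\ge c_f(1+|x|)^{-1-\alpha}$ for all $x$, with $c_f>0$, and $\log f$ is Lipschitz.
- **(B)** $J\ge3$ and $Jb\le n^{1-\eta}$, for a fixed $\eta\in(0,1)$.

Condition (A1) is the error assumption of Gao (2021). Student's $t$ law with $\alpha$ degrees of freedom satisfies (A1)–(A3), and $\alpha=1$ is the Cauchy law. We use (A3) only for lower bounds.

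We use the following notation.

- **(I)** $m=n/J$, $\ \gamma=(1+\alpha)b-1$, $\ \kappa=\gamma/(1+\alpha)$ and $q=\max(b-2,0)$.
- **(II)** $\tau=\alpha$ if $b=1$, and $\tau=\alpha\kappa=\gamma-\kappa$ if $b\ge2$.
- **(III)** $d_i=\min(i-l+1,\ r-i+1)$ if $i$ lies in the true block $\{l,\dots,r\}$.
- **(IV)** A *window* is an interval of $b$ indices. It is *pure* if it lies in one true block. For each $i$ we fix a pure window $W_i\ni i$.
- **(V)** $\operatorname{med}(y_I)$ is the order statistic of rank $\lceil|I|/2\rceil$ of $(y_j)_{j\in I}$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $f,\alpha,\eta$, and $O_P$ bounds are uniform over $(J,b)$ satisfying (B) and over $\mu^0\in\Theta(J,b)$. We take $n$ large throughout. An estimator $T$ is *uniformly consistent* if $\|T-\mu^0\|_2^2/n\to0$ in probability, uniformly over $\Theta(J,b)$.

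We shall use the inequalities
$$\alpha b\le\gamma\le(1+\alpha)b,\qquad \tau>\alpha b-1,\qquad m\ge bn^\eta,\qquad \log n\le Cb\,m^{1/\gamma}. \tag{3}$$
The last holds because $\eta\log n\le\gamma\log(m^{1/\gamma})$.

## 3 Minimax estimation rate

### 3.1 Lower bound

Define
$$R_n=J\log n+J^{2/\alpha}+\min(b,\log n)\,m^{2/\gamma}\,\Phi,\qquad 
\Phi=\begin{cases}J,&\tau>2,\\ (J\log^qJ)^{2/\tau},&\tau\le2.\end{cases} \tag{4}$$
By (3), $\Phi=J$ whenever $b\ge3/\alpha$.

**Theorem 1.** *Under (A1)–(A3) and (B), there is $c>0$ such that, for all large $n$,*
$$\inf_T\ \sup_{\mu^0\in\Theta(J,b)}P\big(\|T-\mu^0\|_2^2\ge cR_n\big)\ge c .$$
*The infimum is over all estimators, including those that know $f$, $J$ and $b$.*

The first term of (4) is the usual cost of locating weak blocks. The second comes from the edges. An outlier as large as the adjacent jump cannot be assigned to either side, and the largest of $J$ such outliers has size $J^{1/\alpha}$.

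The third term comes from false blocks. A run of $b$ errors of size about $A$ has probability of order $A^{-\alpha b}$. To resemble a true block, its values must also be close to one another, which has probability of order $A\cdot A^{-(1+\alpha)b}=A^{-\gamma}$. About $J$ such runs occur at height $m^{1/\gamma}$. When $\tau<2$, the few true blocks with the most scattered observations dominate the loss, which changes the form of $\Phi$.

### 3.2 An estimator attaining the bound

The explanation above suggests accepting a short block only when its observations are close together relative to its height. We apply this rule as a correction to a pilot fit. If $b>\lceil\log n\rceil$, we first replace $b$ by $\lceil\log n\rceil$. This enlarges $\Theta(J,b)$ and changes $R_n$ by at most a constant factor.

**Pilot fit.** For constants $C_1$ and $C_2$ chosen in the proofs, put
$$h(\ell)=\begin{cases}C_1n^{6/(\alpha\ell)},&\ell<\log n,\\ C_1(\log n/\ell)^{1/2},&\ell\ge\log n,\end{cases}\qquad\qquad H=C_2m^{1/\gamma}.$$
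Call an interval $I$ *homogeneous* if some $v$ satisfies $|\operatorname{med}(y_{I'})-v|\le h(|I'|)$ for all intervals $I'\subseteq I$. Partition $\{1,\dots,n\}$ from left to right, taking the longest homogeneous interval each time. On each piece, let $\tilde\mu$ be the midpoint of the set of admissible $v$. This is a greedy form of multiscale quantile segmentation (Jula Vanegas et al., 2022).

Let $K=12(1+\alpha)/(\alpha\eta)$ and $\mathcal N=\{i:d_i\le Kb\}$. This set is nonrandom and $|\mathcal N|\le2KJb$. Every window containing an index outside $\mathcal N$ is pure. Let $E_n$ be the event that $|\operatorname{med}(\varepsilon_I)|\le h(|I|)$ for every interval $I$.

**Lemma 1.** *Assume (A1), (A2) and (B). If $C_1$ is large enough and $C_2\ge8C_1$, then $P(E_n)\ge1-2/n$, and on $E_n$,*
$$\max_{i\notin\mathcal N}|\tilde\mu_i-\mu_i^0|\le H/4,\qquad \sum_{i\notin\mathcal N}(\tilde\mu_i-\mu_i^0)^2\le CJbH^2 .$$

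The correction depends on whether $b$ exceeds $b_0=24/\min(\alpha,1)$.

**Correction for $b\le b_0$.** For a window $W$, let $r_W$ be the range of $(y_j)_{j\in W}$, and let
$$V_W=\min_{i'\in W}\prod_{j\in W}(1+|y_j-y_{i'}|).$$
Set
$$\check\mu_i=\begin{cases}y_i,&\text{if }|y_i-\tilde\mu_i|>HV_W^{1/\kappa}+4r_W\text{ for some window }W\ni i,\\ \tilde\mu_i,&\text{otherwise.}\end{cases} \tag{5}$$

**Correction for $b>b_0$.** Using raw observations would now cost too much near the jumps. We use instead a solution $\bar\mu=\hat\mu(0,b/4)$ of (2). Let
$$G_W(v)=\prod_{j\in W}(1+|y_j-v|)^{1/b},\qquad 
D_i=\sup\big\{|v-\tilde\mu_i|:\ |v-\tilde\mu_i|\ge HG_W(v)^2\text{ for some }W\ni i\big\},$$
with $\sup\emptyset=0$. Set
$$\check\mu_i=\text{the point of }[\tilde\mu_i-D_i,\ \tilde\mu_i+D_i]\text{ nearest to }\bar\mu_i. \tag{6}$$

**Lemma 2.** *Assume (A1), (A2) and $b>b_0$. For all $t>0$, $P(|\bar\mu_i-\mu_i^0|>t)\le Ct^{-\alpha}$. If $d_i\ge12/\alpha$, this probability is also at most $Ct^{-3}$.*

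**Theorem 2.** *Assume (A1), (A2) and (B). For suitable $C_1$ and $C_2$,*
$$\|\check\mu-\mu^0\|_2^2=\begin{cases}O_P(R_n),&\tau\ne2,\\ O_P(R_n\log J),&\tau=2.\end{cases}$$

Since $\tau$ increases strictly with $b$, the case $\tau=2$ occurs for at most one $b$. It does not occur for Cauchy errors, for which Theorems 1 and 2 give the following rates.

| Smallest block size | Minimax order of the squared error |
|---|---|
| $b=1$ | $n^2$ |
| $b=2$ | $J^2+(nJ)^{2/3}$ |
| $b\ge3$ | $J^2+J\min(b,\log n)(n/J)^{2/(2b-1)}$ |

For $b=1$ and $\alpha>2$, formula (4) has the same order as the sparse vector rate of Comminges et al. (2021) with $s=J$.

**Corollary 1.** *Assume (A1)–(A3) and (B).*

*(i) Some estimator has squared error $O_P(J\log n)$, uniformly over $\Theta(J,b)$, if and only if $\log n=O(b)$ and $J^{2/\alpha}=O(J\log n)$.*

*(ii) For fixed $J$ and $b$, the minimax squared error has order $n^{2/\gamma}$. A uniformly consistent estimator exists if and only if $b>3/(1+\alpha)$.*

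In particular, the bound in Corollary 1 of Gao (2021) cannot be made into an unconditional uniform bound, for the LAD-FLSA or for any other estimator.

## 4 Limits of convex losses and of the LAD-FLSA

### 4.1 Order-preserving estimators

Call $T$ *order-preserving* if $y\le y'$ implies $T(y)\le T(y')$, both coordinatewise. Running medians are an example. So is the largest minimizer of
$$L(\mu,y)=\sum_i\psi(y_i-\mu_i)+\sum_ip_i(\mu_i)+\sum_{i\ge2}g_i(\mu_i-\mu_{i-1}),$$
where $\psi,p_i,g_i$ are nonrandom, finite, nonnegative convex functions and $\psi(x)\to\infty$ as $|x|\to\infty$. Indeed, for $y\le y'$, convexity gives
$$L(\mu\wedge\mu',y)+L(\mu\vee\mu',y')\le L(\mu,y)+L(\mu',y').$$
Hence, if $\mu$ and $\mu'$ are minimizers for $y$ and $y'$, then $\mu\vee\mu'$ is a minimizer for $y'$. This is the argument of Topkis (1978). It covers the least squares, Huber, LAD and quantile fused lasso with nonrandom tuning.

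**Theorem 3.** *Assume (A1)–(A3), and fix $J\ge3$ and $b\ge1$. Constants may depend on $J$ and $b$.*

*(i) There is $c>0$ such that, for all large $n$, every order-preserving $T$ satisfies*
$$\sup_{\mu^0\in\Theta(J,b)}P\big(\|T-\mu^0\|_2^2\ge cn^{2/(\alpha b)}\big)\ge2/5 .$$

*(ii) Some order-preserving estimator has squared error $O_P(n^{2/(\alpha b)}\log^4n)$, uniformly over $\Theta(J,b)$.*

An order-preserving estimator that accepts a tight run at height $A$ must also accept every scattered run above it. Since $\gamma-\alpha b=b-1$, this costs a power of $n$ whenever $b\ge2$. Such estimators can be uniformly consistent exactly when $b>2/\alpha$, whereas $b=3$ suffices for $\check\mu$ for every $\alpha$. With Cauchy errors and $b=2$, for example, $\check\mu$ has squared error $O_P(n^{2/3})$, and no order-preserving estimator is uniformly consistent.

### 4.2 The LAD-FLSA with arbitrary tuning

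Tuning from the data may destroy order preservation. The next bound holds for all tuning parameters at once. It uses a sparse signal, the case that the lasso penalty is meant to help. We exclude only the degenerate pair $(\lambda_1,\lambda_2)=(1,0)$, for which every vector lying coordinatewise between $0$ and $y$ solves (2).

**Theorem 4.** *Assume (A1) and $n2^{-b}/b\to\infty$. There are $c>0$ and signals $\mu^0\in\Theta(3,b)$ with one nonzero block such that, with probability tending to one, every solution of (2), for all $\lambda_1,\lambda_2\ge0$ with $(\lambda_1,\lambda_2)\ne(1,0)$, satisfies*
$$\|\hat\mu(\lambda_1,\lambda_2)-\mu^0\|_2^2\ge c\,n\,2^{-b}b^{-2}.$$

For $b=\lfloor\beta\log_2n\rfloor$ with $0<\beta<1$, this bound is $n^{1-\beta-o(1)}$. Under (A1)–(A3), the minimax rate over the same class is $\log n$.

*Remark 1.* Fan and Guan (2018) showed that least squares total variation denoising is polynomially suboptimal when block sizes are unrestricted. Theorem 4 relies on a feature of the absolute loss known from Chan and Esedoglu (2005): whether an object survives depends on its size and not on its height.

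## 5 Concluding remarks

Under polynomial tails, the best attainable squared error depends on the block sizes and on the tail index. A robust loss does not remove this dependence. For fixed block sizes $b\ge2$, attaining the minimax exponent requires giving up order preservation, and hence fused lasso estimators with convex loss and nonrandom tuning.

Our bounds differ by a factor $\log J$ when $\tau=2$, and they do not cover $Jb=n^{1-o(1)}$. The estimator $\check\mu$ uses $J$, $b$, $\alpha$, $\eta$ and the constants in (A1) and (A2). We have not studied adaptation to these quantities.

## Appendix

We begin with two lemmas for the lower bound. The *affinity* of two laws is $\int\min(dQ_0,dQ_1)$. The first lemma is a version in probability of Assouad's lemma (see Tsybakov, 2009).

**Lemma 3.** *Take $k$ disjoint groups of indices and fix the signal outside them. On each group, take two priors whose supports are at Euclidean distance at least $\Delta$, and whose induced laws $Q_0,Q_1$ for the data have affinity at least $\rho\in(0,1)$. Suppose all the resulting signals lie in $\Theta(J,b)$. Then every estimator $T$ satisfies*
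$$\sup_{\mu^0\in\Theta(J,b)}P\big(\|T-\mu^0\|_2^2\ge k\rho\Delta^2/16\big)\ge\frac{k\rho}{8+4k\rho}.$$

*Proof.* Choose the prior on each group by an independent fair bit. Guess each bit by the support nearest to the restriction of $T$. Every wrong guess contributes at least $\Delta^2/4$ to the loss.

Write $Q_\omega=\rho Q_*+(1-\rho)Q'_\omega$ for $\omega=0,1$. Thus each group is independently marked with probability $\rho$, and the data of a marked group are drawn from $Q_*$. Given the data and the marks, the bits of the marked groups are independent and fair. The number $X$ of wrong guesses among them is therefore binomial$(k,\rho/2)$. The Paley–Zygmund inequality gives $P(X\ge k\rho/4)\ge k\rho/(8+4k\rho)$. $\Box$

**Lemma 4.** *Let $\Lambda=dP_1/dP_0$ and $Q_0=P_0^{\otimes M}$. Let $Q_1$ be obtained from $Q_0$ by replacing one uniformly chosen factor by $P_1$. The affinity of $Q_0$ and $Q_1$ is at least $P_1(\Lambda\le M)/2$.*

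*Proof.* The affinity equals $E_{Q_1}\min(1,M/\sum_s\Lambda_s)$, where $\Lambda_s$ is the likelihood ratio of factor $s$. By symmetry we may assume that the first factor is replaced. Then $Z=\sum_{s\ge2}\Lambda_s$ is independent of $\Lambda_1$ and has mean $M-1$. The affinity is at least $P_1(\Lambda\le M)\,E\{M/(M+Z)\}$, and Jensen's inequality finishes the proof. $\Box$

### Proof of Theorem 1

It suffices to treat the terms of $R_n$ separately. Let $k=\lfloor(J-1)/2\rfloor\ge J/4$.

Steps 1, 3 and 4 share a layout. For a length $\ell\in\{b,\max(b,\lceil\log n\rceil)\}$, put $M=\lfloor n/(3k\ell)\rfloor\ge m/(2\ell)$. Each of the $k$ groups consists of $M$ *slots* of length $\ell$, each preceded by $\ell$ zeros. The remaining coordinates, at least $n/3$ of them, come last and are zero.

Under the first prior, the group is zero. Under the second, one uniformly chosen slot is raised to a height $a$, which may be random. All these signals lie in $\Theta(J,b)$. Let $P_0$ and $P_1$ be the laws of the data in a zero slot and in a raised slot.

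*Step 1: the term $J\log n$.* Take $\ell=\max(b,\lceil\log n\rceil)$ and $a=c_1(\log n/\ell)^{1/2}$ with $c_1\le1$. Since $\log f$ is Lipschitz, $|f(x-a)/f(x)-1|\le Ca$. Hence, for small $c_1$,
$$E_1\Lambda=E_0\Lambda^2\le(1+Ca^2)^\ell\le n^{Cc_1^2}\le M/2 .$$
By Markov's inequality and Lemma 4, Lemma 3 applies with $\rho=1/4$ and $\Delta^2=c_1^2\log n$.

*Step 2: the term $J^{2/\alpha}$.* Let $A=J^{1/\alpha}$. Repeat $k$ times a pattern of $b$ zeros, one free coordinate and $b$ entries equal to $A$, and end with zeros. Each free coordinate is a group, with value $0$ or $A$. All these signals lie in $\Theta(J,b)$. By (A3), the affinity is at least
$$\int_0^A\min\{f(x),f(x-A)\}\,dx\ge cA^{-\alpha}=c/J .$$
Apply Lemma 3 with $\rho=c/J$ and $\Delta=A$.

*Step 3: the third term with $J$ in place of $\Phi$.* Take $\ell=b$ and let $a$ be uniform on $[A,2A]$, where $A\ge1$. Then
$$\Lambda=\frac1A\int_A^{2A}\prod_{j=1}^b\frac{f(y_j-a)}{f(y_j)}\,da. \tag{7}$$
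By (A2), (A3) and $|y|\le|y-a|+2A$,
$$\frac{f(y-a)}{f(y)}\le C\big\{1+A^{1+\alpha}(1+|y-a|)^{-1-\alpha}\big\}.$$
The right side is at most $CA^{1+\alpha}$, and its average over $a$ is at most $CA^\alpha$. Using the first bound for $b-1$ factors and the second for the last, we get $\Lambda\le C_3^bA^\gamma$ everywhere, for a constant $C_3$.

Put $A=(M/C_3^b)^{1/\gamma}$. Since $\gamma\ge\alpha b$, we have $A\ge cm^{1/\gamma}$. If $A\ge1$, Lemmas 3 and 4 with $\rho=1/2$ and $\Delta^2=bA^2$ give the lower bound $cJbm^{2/\gamma}$. If $A<1$, then $m^{2/\gamma}\le C$, and Step 1 already gives $cJ\min(b,\log n)m^{2/\gamma}$. This proves the theorem for $\tau>2$.

*Step 4: the case $\tau\le2$.* Now $b<3/\alpha$ by (3), so constants may depend on $b$. We need the lower bound $cm^{2/\gamma}\Phi$. If $b=1$, then $m^{2/\gamma}\Phi=n^{2/\alpha}$, and Step 3 with $J=3$ suffices. If $J$ is bounded, then $\Phi\le CJ$ and Step 3 again suffices. So let $b\ge2$ and let $J$ exceed a large constant.

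Keep the prior of Step 3, but take
$$w=(J\log^qJ)^{1/\alpha},\qquad A=c_2(Mw^{1+\alpha})^{1/\gamma},$$
with $c_2$ small. Then $A^2\ge cm^{2/\gamma}\Phi$. We may assume $A\ge C_4J^{1/\alpha}$ for a large constant $C_4$, since otherwise Step 2 suffices. By Lemmas 3 and 4, it remains to show that
$$P_1(\Lambda\le M)\ge c/J. \tag{8}$$

Let $s=\lceil\log_4w\rceil$. For integers $1\le s_2<\dots<s_b$ with sum $s$, consider the event
$$|\varepsilon_1|\le1,\qquad 4^{s_j}\le\varepsilon_j\le2\cdot4^{s_j}\quad(2\le j\le b).$$
These events are disjoint, and there are at least $cs^{b-2}$ of them. By (A3), each has probability at least $c4^{-\alpha s}$. Their union $F$ thus satisfies $P(F)\ge cs^qw^{-\alpha}\ge c/J$. Also $P(\max_{j\le b}|\varepsilon_j|>A)\le CC_4^{-\alpha}/J$. For large $C_4$, the event $F'=F\cap\{\max_{j\le b}|\varepsilon_j|\le A\}$ therefore has probability at least $c/J$.

On $F$ we have $\varepsilon_j-\varepsilon_i\ge\varepsilon_j/2$ for $i<j$. Hence, for every $i$,
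$$\prod_{j\ne i}|\varepsilon_j-\varepsilon_i|\ge2^{1-b}\prod_{j=2}^b\varepsilon_j\ge2^{1-b}w .$$
If $\varepsilon_i$ is the error nearest to $u$, then $|\varepsilon_j-u|\ge|\varepsilon_j-\varepsilon_i|/2$ for all $j$. Splitting the line according to the nearest error gives
$$\int\prod_{j=1}^bf(\varepsilon_j-u)\,du\le C\sum_{i=1}^b\prod_{j\ne i}|\varepsilon_j-\varepsilon_i|^{-1-\alpha}\le Cw^{-1-\alpha}.$$
On $F'$, the observations in the raised slot satisfy $|y_j|\le3A$, so $f(y_j)\ge cA^{-1-\alpha}$. By (7), $\Lambda\le CA^\gamma w^{-1-\alpha}\le M$ for small $c_2$. This proves (8). $\Box$

### Proof of Lemma 1

Let $p(t)=P(|\varepsilon_1|>t)\le Ct^{-\alpha}$, and let $I$ have length $\ell$. If $|\operatorname{med}(\varepsilon_I)|>t$, at least $\ell/2$ of the errors exceed $t$ in absolute value. This has probability at most $\{4p(t)\}^{\ell/2}$, which is at most $n^{-3}$ for $t=Cn^{6/(\alpha\ell)}$.

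By (A1) and Hoeffding's inequality, the probability is also at most $2e^{-c\ell t^2}$ for small $t$. This gives the bound $2n^{-3}$ at $t=C(\log n/\ell)^{1/2}$ when $\ell\ge C'\log n$. For $\log n\le\ell<C'\log n$ we use the first bound, whose threshold is then bounded. With $C_1$ large, a union bound over intervals gives $P(E_n)\ge1-2/n$.

On $E_n$, every subinterval of a true block $B$ is homogeneous. A piece of the pilot partition that starts in $B$ therefore reaches the right end of $B$. So the partition cuts $B$ into at most two parts, each containing an endpoint of $B$. On a part of length $\ell$ we have $|\tilde\mu_i-\mu_i^0|\le2h(\ell)$.

If the part contains some $i\notin\mathcal N$, then $\ell\ge d_i>Kb$, and so
$$n^{6/(\alpha\ell)}\le n^{\eta/(2\gamma)}\le m^{1/(2\gamma)}.$$
Hence $2h(\ell)\le2C_1m^{1/(2\gamma)}\le H/4$. By (3), we also have $\ell h(\ell)^2\le C_1^2m^{1/\gamma}\log n\le CbH^2$. Summing over at most $2J$ parts completes the proof. $\Box$

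### Proof of Lemma 2

We use the perturbation in Lemma 7 of Zhang and Chatterjee (2023). Suppose $\bar\mu_i>\mu_i^0+t$. Let $B$ be the true block of $i$, and let $S\ni i$ be the largest subinterval of $B$ on which $\bar\mu>\mu_i^0+t$. Let $Z=\#\{j\in S:\varepsilon_j>t\}$. Let $u\in\{0,1,2\}$ be the number of sides on which $S$ extends to the end of $B$.

Lower $\bar\mu$ on $S$ by a small $\delta>0$. The loss in (2) changes by at most $(2Z-|S|)\delta$, and the total variation by at most $(2u-2)\delta$. Optimality gives
$$2Z\ge|S|+(1-u)b/2 .$$
If $u=0$, this forces $|S|\ge b/2$. If $u\ge1$, then $|S|\ge d_i$. If $u=2$, then $|S|=|B|\ge b$. In all cases, $|S|\ge\ell_i:=\min(d_i,b/2)$ and $Z\ge|S|/4$. When $256p(t)\le1/2$, a union bound gives
$$P(\bar\mu_i>\mu_i^0+t)\le\sum_{\ell\ge\ell_i}\ell\,2^\ell p(t)^{\lceil\ell/4\rceil}\le8\{256p(t)\}^{\lceil\ell_i/4\rceil}.$$
The last exponent is at least $1$, and it is at least $3/\alpha$ if $d_i\ge12/\alpha$. The lower tail is treated in the same way. Smaller $t$ are covered by enlarging $C$. $\Box$

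The next lemma requires no independence.

**Lemma 5.** *Fix $\sigma>0$ and $q\ge0$. Suppose $J\ge3$, $X_i\ge0$, and*
$$\sum_iP(X_i>t)\le CJ(1+t)^{-\sigma}\log^q(e+t)\qquad\text{for all }t>0.$$
*Then $\sum_iX_i^2$ is $O_P(J)$ if $\sigma>2$, $O_P(J\log^{q+1}J)$ if $\sigma=2$, and $O_P\{(J\log^qJ)^{2/\sigma}\}$ if $\sigma<2$.*

*Proof.* Let $t_*=z(J\log^qJ)^{1/\sigma}$ with $z\ge1$. Then $P(\max_iX_i>t_*)\le Cz^{-\sigma}(1+\log z)^q$, which is small for large $z$. Moreover,
$$E\sum_i\min(X_i,t_*)^2\le CJ\int_0^{t_*}(1+t)^{1-\sigma}\log^q(e+t)\,dt .$$
For fixed $z$, the right side has the stated order. Apply Markov's inequality. $\Box$

### Proof of Theorem 2

Take $C_2\ge\max(8,8C_1)$. Recall that $b\le\lceil\log n\rceil$, so $JbH^2\le CR_n$. Pointwise bounds for $i\notin\mathcal N$ are made on $E_n$. All probabilities and expectations are unconditional.

*Case $b\le b_0$, indices in $\mathcal N$.* Constants may depend on $b$ in this case. By (5),
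$$|\check\mu_i-\mu_i^0|\le|\varepsilon_i|+4r_{W_i}+HV_{W_i}^{1/\kappa}.$$
Since $|\mathcal N|\le CJ$, Lemma 5 with $\sigma=\alpha$ and no logarithmic factor gives
$$\sum_{i\in\mathcal N}(|\varepsilon_i|+4r_{W_i})^2=O_P(J\log n+J^{2/\alpha}).$$

Let $W$ be pure and $b\ge2$. Choosing $i'\in W$ to minimize $|\varepsilon_{i'}|$ shows that $V_W\le2^b\prod_{j\in W\setminus\{i'\}}(1+|\varepsilon_j|)$. By (A2), $\log(1+|\varepsilon_j|)$ has density at most $Ce^{-\alpha x}$ on $x>0$. A sum of $b-1$ independent copies therefore has density at most $Cx^qe^{-\alpha x}$. A union bound over $i'$, with $\alpha\kappa=\tau$, yields
$$P(V_W^{1/\kappa}>t)\le C(1+t)^{-\tau}\log^q(e+t).$$
This also holds for $b=1$, where $V_W=1$. By Lemma 5, $\sum_{i\in\mathcal N}V_{W_i}^{2/\kappa}=O_P(\Phi)$, with an extra factor $\log J$ if $\tau=2$.

*Case $b\le b_0$, indices outside $\mathcal N$.* Suppose (5) selects $y_i$ through the window $W$. Then $|y_i-\tilde\mu_i|>H$, so Lemma 1 gives $|\varepsilon_i|\ge\frac34|y_i-\tilde\mu_i|$. Hence
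$$|\varepsilon_i|\ge\tfrac34HV_W^{1/\kappa}+3r_W. \tag{9}$$
As $W$ is pure, (9) involves only the errors. Let $X_i=|\varepsilon_i|/H$ if (9) holds for some $W\ni i$, and $X_i=0$ otherwise. Then
$$|\check\mu_i-\mu_i^0|\le|\tilde\mu_i-\mu_i^0|+HX_i,\qquad X_i\in\{0\}\cup[3/4,\infty).$$

Suppose (9) holds and $X_i\ge t\ge3/4$. Let $i'$ attain the minimum in $V_W$, and put $x=|\varepsilon_{i'}|$. Since $r_W\le|\varepsilon_i|/3$,
$$x\ge2tH/3,\qquad \min_{j\in W}|\varepsilon_j|\ge x/2,\qquad V_W\le(2x/H)^\kappa .$$
At such a point, the joint density of $(\varepsilon_j)_{j\in W}$ is at most $Cx^{-\gamma-1}$.

For $b\ge2$ and $w\ge1$, the set $\{z\in\mathbb R^{b-1}:\prod_j(1+|z_j|)\le w\}$ has volume
$$\frac{2^{b-1}}{q!}\int_0^{\log w}s^qe^s\,ds\le Cw\log^q(ew).$$
We integrate first over the differences $\varepsilon_j-\varepsilon_{i'}$, then over $\varepsilon_{i'}$, and sum over the at most $b^2$ pairs $(W,i')$. This gives
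$$P(X_i\ge t)\le C\int_{2tH/3}^\infty x^{-\gamma-1}(x/H)^\kappa\log^q(e+x/H)\,dx\le CH^{-\gamma}t^{-\tau}\log^q(e+t),$$
because $\gamma-\kappa=\tau$. For $b=1$ the volume factor is absent and $\gamma=\tau$, so the final bound still holds.

Since $nH^{-\gamma}\le J$, Lemma 5 gives $\sum_{i\notin\mathcal N}X_i^2=O_P(\Phi)$, again with an extra $\log J$ if $\tau=2$. Together with Lemma 1, this proves the theorem for $b\le b_0$.

*Case $b>b_0$, indices in $\mathcal N$.* Here $\tau>2$ and $\gamma\ge7$. Put $G_i=G_{W_i}(\mu_i^0)$. If $|\mu_i^0-\tilde\mu_i|\ge HG_i^2$, the interval in (6) contains $\mu_i^0$, so projecting $\bar\mu_i$ onto it does not increase its error. Otherwise we use that $\check\mu_i$ lies between $\tilde\mu_i$ and $\bar\mu_i$. In both cases,
$$|\check\mu_i-\mu_i^0|\le\max\{|\bar\mu_i-\mu_i^0|,\ HG_i^2\}.$$
Since $4/b\le\alpha/2$, Jensen's inequality gives
$$EG_i^4=\{E(1+|\varepsilon_1|)^{4/b}\}^b\le\{E(1+|\varepsilon_1|)^{\alpha/2}\}^{8/\alpha}\le C .$$
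By Lemma 2, $E(\bar\mu_i-\mu_i^0)^2\le C$ when $d_i\ge12/\alpha$. There are at most $CJ$ other indices, to which we apply Lemmas 2 and 5 with $\sigma=\alpha$. The total loss on $\mathcal N$ is $O_P(JbH^2+J\log n+J^{2/\alpha})=O_P(R_n)$.

*Case $b>b_0$, indices outside $\mathcal N$.* Here $|\check\mu_i-\mu_i^0|\le|\tilde\mu_i-\mu_i^0|+D_i$. For each window, define
$$U_W=\sup\Big\{|u|:\ |u|\ge\tfrac34H\prod_{j\in W}(1+|\varepsilon_j-u|)^{2/b}\Big\},$$
with $\sup\emptyset=0$. Any $v$ in the definition of $D_i$ has $|v-\tilde\mu_i|\ge H$, so Lemma 1 gives $|v-\mu_i^0|\ge\frac34|v-\tilde\mu_i|$. Hence $D_i\le\frac43\max_{W\ni i}U_W$, and
$$\sum_{i\notin\mathcal N}D_i^2\le2b\sum_WU_W^2. \tag{10}$$

Let $u$ satisfy the inequality defining $U_W$, and let $z$ be a nearest integer. As $|u|\ge3H/4\ge6$, we have $|z|\ge2|u|/3\ge H/2$ and
$$\prod_{j\in W}(1+|\varepsilon_j-z|)\le2^b(2|z|/H)^{b/2}. \tag{11}$$
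Splitting according to whether $|\varepsilon_1-z|\ge|z|/2$ and using (A2), we find
$$E(1+|\varepsilon_1-z|)^{-1-\alpha}\le C|z|^{-1-\alpha}.$$
By Markov's inequality, for a given $z$ with $|z|\ge H/2$, the probability of (11) is at most
$$C^b(2|z|/H)^{(\gamma+1)/2}|z|^{-\gamma-1}\le C^bH^{-\gamma-1}(2|z|/H)^{-4},$$
where we used $\gamma\ge7$. Therefore
$$EU_W^2\le C^bH^{-\gamma-1}\sum_{|z|\ge H/2}z^2(2|z|/H)^{-4}\le C_5^bH^{2-\gamma},$$
with $C_5$ independent of $C_2$. Choose $C_2\ge C_5^{1/\alpha}$. Since $\gamma\ge\alpha b$, we get $EU_W^2\le H^2/m$. The right side of (10) thus has mean at most $2JbH^2$. Lemma 1 completes the proof. $\Box$

### Proof of Corollary 1

If $\log n=O(b)$, then $m^{2/\gamma}=O(1)$ and eventually $\tau>2$. So $R_n$ has order $J\log n+J^{2/\alpha}$. If instead $x=(\log n)/b\to\infty$ along a subsequence, then (3) and $\Phi\ge J$ give, along it,
$$R_n/(J\log n)\ge x^{-1}e^{2\eta x/(1+\alpha)}\to\infty.$$
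Part (i) now follows from Theorems 1 and 2. For fixed $J$ and $b$, both bounds have order $n^{2/\gamma}$. This is $o(n)$ exactly when $\gamma>2$, which proves (ii). $\Box$

### Proof of Theorem 3

(i) Use the layout in the proof of Theorem 1 with $k=1$ and $\ell=b$, so that $M=\lfloor n/(3b)\rfloor$. Let $A=c_3n^{1/(\alpha b)}$ and $\pi=P(\varepsilon_1\ge2A)^b$. By (A3), $M\pi\ge100$ for small $c_3$.

Choose a slot $S$ uniformly. Construct $Y^+$ and $Y^-$ with the same i.i.d. errors outside $S$. On $S$, let $Y^+$ consist of independent errors conditioned to be at least $2A$, and let $Y^-$ equal $A$ plus fresh errors. Then $P(Y^-\le Y^+)\to1$. Given $S$, the vector $Y^-$ follows model (1) with signal $A\mathbf 1_S$.

The density of $Y^+$ with respect to pure noise is $Z/(M\pi)$, where $Z$ counts the slots whose entries are all at least $2A$. Under pure noise, this density has variance at most $1/(M\pi)$. The two laws are therefore within $1/20$ in total variation.

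Suppose $Y^-\le Y^+$ and $\|T(Y^-)-A\mathbf 1_S\|_2<A\sqrt b/2$. Then
$$\sum_{i\in S}T_i(Y^+)\ge\sum_{i\in S}T_i(Y^-)>Ab/2,$$
and so $\|T(Y^+)\|_2>A\sqrt b/2$. Consider the probability that the loss is at least $bA^2/4$. Its value at $\mu^0=0$ plus its average over $\mu^0=A\mathbf 1_S$ is thus at least $19/20-o(1)$. This proves (i).

(ii) We project onto confidence intervals at successive scales, in the spirit of Goldenshluger and Nemirovski (1997). For each power of two $r\in[\log^2n,n]$, let $I_{i,r}$ be the interval of half-width $r^{-1/2}\log n$ centered at the median of $(y_j:|j-i|\le r)$. Let $r_0$ be the smallest such $r$. With $H'=n^{1/(\alpha b)}\log n$, put
$$I_i=\Big[\max_{W\ni i}\min_{j\in W}y_j-H',\ \ \min_{W\ni i}\max_{j\in W}y_j+H'\Big].$$
This interval contains $y_i$. Define $T_i$ by starting from $0$, projecting onto the $I_{i,r}$ in decreasing order of $r$, and finally projecting onto $I_i$. A projection is nondecreasing in its argument and in both endpoints, so $T$ is order-preserving.

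With probability tending to one, $E_n$ holds and no window has $\min_{j\in W}|\varepsilon_j|>H'$. Work on this event. If $d_i>r_0$, then $\mu_i^0$ belongs to $I_i$ and to every $I_{i,r}$ with $r<d_i$. The largest such $r$ is at least $d_i/2$, so $(T_i-\mu_i^0)^2\le8d_i^{-1}\log^2n$. These indices contribute $O(\log^3n)$.

There are $O(\log^2n)$ other indices. For each of them, $T_i\in I_i$ gives $|T_i-\mu_i^0|\le H'+\max_{j\in W_i}|\varepsilon_j|$. The largest of these maxima is $O_P(\log^{2/\alpha}n)=o_P(H')$. The total loss is $O_P(H'^2\log^2n)$. $\Box$

### Proof of Theorem 4

Let $\mu^0$ equal $2\sqrt n$ on $B=\{b+1,\dots,2b\}$ and zero elsewhere. Fix the data, the tuning parameters and a solution $\hat\mu$. We may assume $\max_i|\hat\mu_i-\mu_i^0|<\sqrt n$, since otherwise the loss is at least $n$. Then $\hat\mu>\sqrt n$ on $B$ and $\hat\mu<\sqrt n$ elsewhere. Lowering $\hat\mu$ slightly on $B$ cannot reduce the objective, so $2\lambda_2\le(1-\lambda_1)b$. As $(\lambda_1,\lambda_2)\ne(1,0)$, it follows that
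$$\lambda_1<1,\qquad 2\lambda_2<(1-\lambda_1)(b+1). \tag{12}$$

We claim that $\min_I\hat\mu\ge\min_Iy$ for every interval $I$ of length $b+1$. Suppose not. Let $S$ be a maximal subinterval of $I$ on which $\hat\mu=\min_I\hat\mu$, and raise $\hat\mu$ on $S$ by a small $\delta$. The first two terms of (2) together decrease by at least $(1-\lambda_1)|S|\delta$.

If $S\ne I$, one neighbor of $S$ is higher, so the total variation does not increase. If $S=I$, it increases by at most $2\delta$. By (12), the objective decreases in both cases. This contradiction proves the claim.

The last zero block contains at least $n/(3b)$ disjoint intervals of length $b+1$. By (A1), there is $c_4>0$ with $P(\varepsilon_1>c_4/b)\ge1/2-1/(4b)$ for all $b\ge1$. On each interval, all errors therefore exceed $c_4/b$ with probability at least $2^{-b-3}$.

Since $n2^{-b}/b\to\infty$, with probability tending to one at least $cn2^{-b}/b$ of the intervals have this property. This event does not involve the tuning parameters. By the claim, each such interval contributes at least $c_4^2/b$ to the loss. $\Box$
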